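# The Optimal Size of an Epistemic Congress with Connected Districts

Claude

*Autonomous unpublished manuscript*

> *Sixty or seventy men may be more properly trusted with a given degree of power than six or seven. But it does not follow that six or seven hundred would be proportionably a better depositary. (Federalist Paper No. 55)* — James Madison

**Abstract.** A congress formed from the best of $n$ independent voters is most accurate, for standard competence distributions, when its size is linear in $n$. Real congresses are far smaller. We study congresses whose members represent connected districts of a network and cast one vote per resident, with districts drawn in full knowledge of the competences. For every connected network with vertex expansion $h$, we prove that the best congress of at most $k$ members loses a factor of $\Theta(1/h+n/k)$ in error exponent against the best weighted majority of the whole population, in the worst case over competences. Hence $\Theta(hn)$ seats are necessary and sufficient for the network's best guarantee, up to a constant factor. This is linear on expanders and $O(\sqrt n)$ on planar networks. On a square grid with balanced districts, the most accurate congress has size $\Theta(\sqrt n)$ for every fixed continuous competence profile whose mean is below $1/2$ and whose maximum is above $1/2$. We also solve the worst-case problem when citizens may vote directly and competences lie in $[1/2,H]$ for a fixed $H<1$. The number of proxies needed on the grid is then $\Theta(n^{1/3})$.

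## 1 Introduction

How large should a legislature be? The two classical answers are the cube root of the population [Taagepera, 1972] and its square root [Auriol and Gary-Bobo, 2012]. Revel, Lin and Halpern [2021] asked the question from the epistemic point of view, where a congress is judged by its probability of reaching the correct decision. Their answer is a constant fraction of the population, even when the most competent citizens can be identified. Their data on 240 legislatures, however, show sizes growing like $n^{0.36}$.

The members of their congress have no constituents. An actual member speaks for a district, which is usually required to be contiguous. The same constraint appears in *fluid* (or liquid) democracy, whose accuracy Revel et al. propose for further study. There, votes are passed between acquaintances, so the citizens behind each delegate form a connected part of a social network.

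This constraint matters when expertise is concentrated. A capital may hold a million experts, but only those whose districts cross its border can carry votes from the rest of the country. The length of the border therefore limits the number of useful seats. We prove that, up to constant factors and in the worst case, such bottlenecks are the only obstacle a network can pose.

### 1.1 Our Contribution

We consider independent voters with known competences on a connected graph. A congress is a partition into connected districts, each with a resident representative whose weight is the district's population. We compare its *error exponent*, the negative logarithm of its error probability, with that of the best nonnegatively weighted majority of all voters.

Our main result, Theorem 1, shows that the worst-case ratio with at most $k$ seats is $\Theta(1/h+n/k)$, where $h$ is the vertex expansion. The constants are absolute. The competences are arbitrary, provided that one of them is at least $1/2$. Thus the guarantee improves in proportion to the number of seats until there are about $hn$ of them, and by only a constant factor afterwards. Taking $k=n$ characterizes the networks on which optimal delegation always achieves a constant fraction of the optimal exponent: they are exactly the expanders.

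We then show that on the square grid, the resulting square-root law also holds instance by instance (Theorem 2). Suppose that competence is a fixed continuous function of location that exceeds $1/2$ somewhere, and that no district may exceed twice the average district size. If the mean competence is above $1/2$, the most accurate congress has linear size. If it is below $1/2$, the most accurate congress has size $\Theta(\sqrt n)$, and much larger congresses are wrong with high probability.

Finally, we let citizens vote directly and count only the *proxies*, those who cast other people's votes. For competences in $[1/2,H]$ with $H<1$ fixed, the number of proxies needed for the best worst-case guarantee is $\Theta(\varphi^2n)$, where $\varphi$ is a second expansion parameter (Theorem 3). The sizes needed for the best guarantees, up to constant factors, are as follows.

| Connected network | Seats (Theorem 1) | Proxies (Theorem 3) |
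|---|---|---|
| Arbitrary | $\Theta(hn)$ | $\Theta(\varphi^2 n)$ |
| Expander | $\Theta(n)$ | $\Theta(n)$ |
| Planar | $O(n^{1/2})$ | $O(n^{1/3})$ |
| Square grid | $\Theta(n^{1/2})$ | $\Theta(n^{1/3})$ |

The linear, square-root and cube-root laws thus all arise from accuracy alone, with independent votes and no cost per seat.

### 1.2 Related Work

The closest work is that of Revel et al. [2021] and Magdon-Ismail and Xia [2018]. The latter divide the population into groups that each choose a representative, and find a linear optimal size when the cost of voting is fixed. Neither model has a network. Zhao and Peng [2020] obtain sublinear sizes from a network model whose objective is reachability rather than accuracy. Our benchmark goes back to Nitzan and Paroush [1982], who identified the optimal weights. Berend and Kontorovich [2014] bound the error of their rule.

The epistemic literature on fluid democracy mostly compares delegation with direct voting. Kahng et al. [2021] prove an impossibility result for local mechanisms. Berinsky et al. [2021] and Chatterjee et al. [2025] give sufficient conditions for delegation to help. Caragiannis and Micha [2019] show that optimal delegations are hard to approximate, and Gölz et al. [2021] minimize the largest weight using confluent flows. If votes can be split, the optimal weights can be realized exactly under suitable assumptions [Zhang and Grossi, 2021; Strnad, 2025]. For indivisible votes, we know of no earlier result that determines the loss against the optimal rule, or the number of delegates needed, on every network.

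Our construction builds on the theorem of Győri [1976] and Lovász [1977] that a $k$-connected graph can be partitioned into $k$ connected parts with prescribed roots and sizes. That theorem does not suffice here: a grid is only 2-connected, and we need order $\sqrt n$ parts. Lemma 2 is obtained by adapting Győri's exchange argument, as presented by Hoyer and Thomas [2016], so that several parts may grow. The union of tight sets in Lemma 3 is a device familiar from Friedman and Pippenger [1987].

## 2 Model

There are $n\ge2$ voters, who form the vertex set $V$ of a connected undirected graph $G$. Voter $i$ casts a vote $X_i\in\{-1,1\}$, which takes the correct value $1$ with probability $p_i\in(0,1)$. Votes are independent, and we write $\mu_i=2p_i-1$. Given a profile $p$, we label the voters so that $p_1\ge\dots\ge p_n$. We always assume that $p_1\ge1/2$.

A vector of weights $a\in\mathbb R_{\ge0}^V$ decides correctly when its *margin* $\sum_ia_iX_i$ is positive. Its error exponent, and the best possible exponent, are

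$$I(a)=-\ln\Pr\Big[\sum_i a_iX_i\le0\Big],\qquad I^\star=\max_{a\in\mathbb R^V_{\ge0}}I(a).$$

A *congress of size $k$* is a partition of $V$ into $k$ connected districts, together with one representative in each. A representative's weight is the size of her district, and all other weights are zero. Equivalently, each voter either votes or delegates transitively to a neighbor, without cycles, and $k$ voters end up voting. The congress may depend on $p$. Size $1$ is a dictatorship, and size $n$ is direct democracy.

For $S\subseteq V$, let $\partial S$ be the set of voters outside $S$ with a neighbor in $S$. The *vertex expansion* of $G$ is

$$h=\min\Big\{1,\ \min_{1\le|S|\le n/2}\frac{|\partial S|}{|S|}\Big\}.$$

A family of networks consists of *expanders* if $h$ is bounded away from zero. We write $\beta(W)=|\partial(V\setminus W)|$ for the number of members of $W$ with a neighbor outside $W$. The coverage function $S\mapsto|S\cup\partial S|$ is submodular, so $\beta$ is submodular too. Norms are Euclidean.

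## 3 Optimal Congress Size

Let $I_k$ be the largest exponent of a congress of size at most $k$. Making voter $1$ the dictator shows that $I_k\ge\ln2$. We define the *price* of a congress with $k$ seats as

$$\rho(G,k)=\sup_p \frac{I^\star}{I_k}\ \ge 1.$$

If the best weighted majority errs with probability $\varepsilon$, then some congress of size at most $k$ errs with probability at most $\varepsilon^{1/\rho(G,k)}$. We seek the least $k$ for which $\rho(G,k)$ is within a constant factor of $\rho(G,n)$.

We begin with some standard estimates, proved in Appendix A.1. Put

$$g(x)=\ln\cosh(x/2),\qquad w_i=\max\Big\{0,\ln\frac{p_i}{1-p_i}\Big\},\qquad b_i=g(w_i),\qquad B=\sum_i b_i.$$

The function $g$ is even and convex. When $p_i\ge1/2$, we have $b_i=-\frac12\ln(1-\mu_i^2)$.

**Lemma 1.** *Let $a$ be a nonzero weight vector with expected margin $M=\sum_ia_i\mu_i$.*

- *(a) $B\le I^\star\le2B+\ln4$.*
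- *(b) If $a$ is supported on voters with $p_i\ge1/2$, then $I(a)\ge\sum_i\big(g(w_i)-g(w_i-\lambda a_i)\big)$ for all $\lambda>0$.*
- *(c) If $M\ge0$, then $I(a)\ge M^2/(2\|a\|^2)$. If $M<0$, the decision is correct with probability at most $\exp(-M^2/(2\|a\|^2))$.*
- *(d) If $|\mu_i|\le x<1$ for all $i$, the margin is at most $M$ with probability at least $(1-x^2)/16$.*
- *(e) $g(cx)\le(c+c^2)g(x)$ for all $c,x\ge0$.*

By part (b), we want many competent representatives whose district sizes are nearly proportional to $w_i$. The next three lemmas construct such districts.

Given a set $R$ of *roots*, a *packing* is a family $(D_r)_{r\in R}$ of disjoint connected sets with $r\in D_r$. It need not cover $V$. The first lemma says that a packing can be enlarged unless its roots lie behind a small border.

**Lemma 2.** *For every packing $(D_r)_{r\in R}$ and every $F\subseteq R$, at least one of the following holds.*

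1. *There is a packing with the same roots and sizes, except that the set of one root outside $F$ has one more vertex.*
2. *There is a set $W\supseteq R$ with $|W|\le\sum_r|D_r|$ and $\beta(W)\le|F|$.*

*Proof.* Suppose that the second alternative fails, and consider any packing with the given roots and sizes. For $x\in D_r\setminus\{r\}$, let $C(x)$ be the component of $r$ in $G[D_r\setminus\{x\}]$, and let $C(r)=\emptyset$. Put $d(x)=|D_r|-|C(x)|\ge1$ for $x\in D_r$, and $d(x)=0$ if $x$ is uncovered.

A *search* keeps a marker $c_r\in D_r$ for each $r\in F$, starting with $c_r=r$. Its explored set is

$$U=\bigcup_{r\in R\setminus F}D_r\ \cup\ \bigcup_{r\in F}C(c_r).$$

A move picks a vertex $x\in\partial U$ that is not a marker. If $x$ is uncovered, the search ends. Otherwise $x\in D_r$ for some $r\in F$, and $x$ becomes the new marker $c_r$.

A move is always available, since otherwise $U$ together with the markers would satisfy the second alternative. When a marker moves from $c_r$ to $x$, the set $C(c_r)\cup\{c_r\}$ is connected, contains $r$ and avoids $x$. Hence

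$$C(x)\supseteq C(c_r)\cup\{c_r\}.\tag{1}$$

So $U$ grows strictly, and every partial search can be completed.

Among all packings with the given roots and sizes, and all completed searches $x_1,\dots,x_m,y$, choose one for which $(d(x_1),\dots,d(x_m),0)$ is lexicographically least. Let $U_j$ be the explored set after $j$ moves. If $m=0$, then $y$ can be added to a set $D_r$ with $r\notin F$, which is the first alternative.

Suppose that $m\ge1$, and let $x_m\in D_r$. The vertex $y$ has no neighbor in $U_{m-1}$, since otherwise we could skip $x_m$ and obtain a smaller sequence. It therefore has a neighbor in $C(x_m)$. The set $L=D_r\setminus C(x_m)$ is connected, because it consists of $x_m$ and the other components of $G[D_r\setminus\{x_m\}]$. If $L=\{x_m\}$, let $z=x_m$. Otherwise let $z\ne x_m$ be a leaf of a spanning tree of $L$. Replace $D_r$ by $(D_r\setminus\{z\})\cup\{y\}$. This set is connected, contains $r$, and has the same size.

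Consider an earlier move $x_j\in D_r$ with $j<m$. By (1), both $x_j$ and $C(x_j)$ lie in $C(x_m)$, so they avoid $z$. Also, $C(x_j)\subseteq U_{m-1}$ contains no neighbor of $y$. Thus $C(x_j)$ is unchanged by the replacement. The first $m-1$ moves therefore remain legal with the same values of $d$, and $x_m$ is a legal next move.

However, $d(x_m)$ has decreased: either $x_m$ is now uncovered, or $C(x_m)$ has gained $y$. Completing this search gives a smaller sequence, a contradiction. ∎

Call $R$ *$u$-linked* if $\beta(W)\ge|R|$ for every $W\supseteq R$ with $|W|\le u$. The best voters need not be linked, since they may all live behind a short border. The next lemma finds a linked set that is at least as good as a random sample.

**Lemma 3.** *Let $0<\gamma\le1$, and suppose that $|\partial S|\ge\gamma|S|$ whenever $|S|\le u$. For every integer $1\le\ell\le\gamma u/4$, there are voters $r_1<\dots<r_\ell$ such that each set $\{r_1,\dots,r_j\}$ is $u$-linked and $r_j\le2(j-1)/\gamma+1$. Moreover, for every integer $N$ with $2\ell/\gamma\le N\le n$ and all $s_1\ge\dots\ge s_n\ge0$,*

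$$\sum_{j=1}^\ell s_{r_j}\ge\frac\ell N\sum_{i=1}^Ns_i.\tag{2}$$

*Proof.* Let $|W|\le u$. Applying the hypothesis to the members of $W$ with no outside neighbor gives $\beta(W)\ge\gamma(|W|-\beta(W))$. Hence $\beta(W)\ge\gamma|W|/2$.

Suppose that $R=\{r_1,\dots,r_j\}$ is $u$-linked, where $0\le j<\ell$. Call $W$ *tight* if $W\supseteq R$, $|W|\le u$ and $\beta(W)\le j$. The set $R$ is tight, and every tight set has size at most $2j/\gamma\le u/2$. If $W$ and $W'$ are tight, then $|W\cup W'|\le u$ and

$$\beta(W\cup W')\le\beta(W)+\beta(W')-\beta(W\cap W')\le j,$$

by submodularity and linkedness. So there is a tight set $W_j$ containing all the others.

Let $r_{j+1}$ be the smallest label outside $W_j$. Then $r_{j+1}\le2j/\gamma+1$. No tight set contains $r_{j+1}$, so $R\cup\{r_{j+1}\}$ is $u$-linked. The set $W_j\cup\{r_{j+1}\}$ is tight at the next step, so the labels increase.

Finally, $r_j\le(j-1)N/\ell+1$. Hence $s_{r_j}\ge s_{\lfloor t\rfloor+1}$ for all $t\in[(j-1)N/\ell,\,jN/\ell)$. Integrating over $t$ and summing over $j$ gives (2). ∎

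Every voter must be placed in a district, including those who are hard to reach. The next lemma shows that the last voters can be shared out without giving any representative too much weight.

**Lemma 4.** *Let $R$ be $(n/2)$-linked with $|R|=\ell\ge1$, and let $(\tau_r)_{r\in R}$ be nonnegative reals with sum $n-2\ell/h$. There is a congress with representatives $R$ whose weights satisfy*

$$a_r\ge\tau_r\quad\text{for all }r\in R,\qquad\sum_{r\in R}(a_r-\tau_r)^2\le\frac{100\,\ell}{h^2}.$$

*Proof.* Suppose that a packing leaves $y\ge1$ voters uncovered and that $|F|<\min\{\ell,hy\}$. Then the second alternative of Lemma 2 is impossible. Indeed, if $|W|\le n/2$, then $\beta(W)\ge\ell$. If $|W|>n/2$, then $y\le|V\setminus W|<n/2$, so $\beta(W)\ge hy$. We can therefore freeze the sizes of the sets rooted in $F$ and enlarge one of the others. We do so in two phases.

For the first phase, let $t_r=\lfloor\tau_r+1/h\rfloor$. Then $t_r\ge1$ and $\tau_r\le t_r\le\tau_r+1/h$, so $y_0=n-\sum_rt_r$ lies in $[\ell/h,2\ell/h]$. While at least $\ell/h$ voters are uncovered, we may freeze all roots but one. Starting from singletons, we thus reach a packing with sizes exactly $t_r$.

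In the second phase, let $e_r=|D_r|-t_r$ be the current excess of $r$. When $y\le y_0$ voters are uncovered, freeze the $\lceil hy/2\rceil-1$ roots of largest excess. This is allowed because $hy/2\le\ell$. Continue until every voter is covered, and let $\Phi$ be the final value of $\sum_re_r^2$.

The root that grows at stage $y$ has excess no larger than that of any frozen root. Its excess therefore satisfies $\lceil hy/2\rceil e_r^2\le\Phi$, and the step increases $\sum_re_r^2$ by $2e_r+1$. Summing over the stages,

$$\Phi\le\sum_{y=1}^{y_0}\Big(2\sqrt{\frac{2\Phi}{hy}}+1\Big)\le4\sqrt{\frac{2\Phi y_0}{h}}+y_0\le\frac{8\sqrt{\Phi\ell}}h+\frac{2\ell}h.$$

So $z=h\sqrt{\Phi/\ell}$ satisfies $z^2\le8z+2$, which gives $\sqrt\Phi\le9\sqrt\ell/h$. Since $\|t-\tau\|\le\sqrt\ell/h$, the triangle inequality finishes the proof. ∎

### 3.1 Arbitrary Networks

We can now determine the price of a congress on every network.

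**Theorem 1.** *For every connected network $G$ and every $1\le k\le n$,*

$$\frac1{42}\Big(\frac1h+\frac nk\Big)\le\rho(G,k)\le161\Big(\frac1h+\frac nk\Big).$$

*Consequently, for every sufficiently large constant $A$, the least $k$ with $\rho(G,k)\le A\,\rho(G,n)$ is $\Theta(hn)$.*

The lower bound uses the following lemma. Given $S\subseteq V$, call a district *outgoing* if its representative is in $S$ and it is not contained in $S$. Each outgoing district contains a vertex of $\partial S$, so there are at most $|\partial S|$ of them.

**Lemma 5.** *Let $x,y\in[0,1/2]$ satisfy $x|S|\le y(n-|S|)$. Suppose that $\mu_i=x$ on $S$ and $\mu_i=-y$ elsewhere. A congress with at most $j$ outgoing districts errs with probability at least $4^{-j}/22$.*

*Proof.* With probability at least $4^{-j}$, all representatives of outgoing districts are wrong. Condition on this event. The districts contained in $S$ have some total population $s\le|S|$, and every other representative has expected vote at most $-y$. The expected margin is thus at most $xs-y(n-s)\le0$. By Lemma 1(d), applied to the remaining representatives if there are any, the margin is nonpositive with probability at least $3/64\ge1/22$. ∎

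*Proof of Theorem 1.* For the upper bound, it suffices to show that

$$B\le\max\{2n/k,\ 80/h\}\cdot I_k.\tag{3}$$

Indeed, $I^\star\le2B+2I_k$ by Lemma 1(a), and $1/h+n/k\ge2$. We may assume that $B>0$. If $hn<20$, the best dictator has exponent at least $b_1\ge B/n\ge hB/20$, which gives (3).

Otherwise, let $\ell_0=\min\{k,\lfloor hn/20\rfloor\}$. Choose $\ell_0$ voters by Lemma 3 with $\gamma=h$, $u=n/2$ and $N=n$. Those with $w_r>0$ form a nonempty initial segment $R$, which is therefore $(n/2)$-linked. By (2),

$$\sum_{r\in R}b_r\ge\frac{\ell_0}nB.$$

Let $\ell=|R|$, and let $\bar w$ be the average of $w_r$ over $R$. Put

$$n'=n-\frac{2\ell}h\ge\frac{9n}{10},\qquad\lambda=\frac{\ell\bar w}{n'},\qquad\kappa=\frac{\ell}{hn'}\le\frac1{18}.$$

The targets $\tau_r=w_r/\lambda$ sum to $n'$. Take the congress given by Lemma 4, and let $c_r=\ell(a_r-\tau_r)/n'\ge0$. Then $\lambda a_r-w_r=c_r\bar w$, and

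$$\sum_{r\in R}c_r=2\kappa\ell,\qquad\sum_{r\in R}c_r^2\le100\kappa^2\ell.$$

We have $2\kappa+100\kappa^2\le1/2$. Lemma 1(e) and Jensen's inequality therefore give

$$\sum_{r\in R}g(w_r-\lambda a_r)\le g(\bar w)\sum_{r\in R}(c_r+c_r^2)\le\frac\ell2\,g(\bar w)\le\frac12\sum_{r\in R}b_r.$$

By Lemma 1(b), $I_k\ge\frac12\sum_{r\in R}b_r\ge\ell_0B/(2n)$. Since $\ell_0\ge\min\{k,hn/40\}$, this proves (3).

We turn to the lower bound. A voter of competence $3/4$ has $b_i=\frac12\ln\frac43>0.143$. If all voters have this competence, then $I^\star\ge0.143n$. Also $I_k\le k\ln4$, because all representatives may be wrong at once. Hence $\rho(G,k)\ge n/(10k)$.

Next, suppose that $h<1$ and let $S$ attain the minimum defining $h$. Give competence $3/4$ to $S$ and $1/4$ to everyone else. Then $I^\star\ge0.143|S|$, while Lemma 5 gives

$$I_k\le|\partial S|\ln4+\ln22\le|\partial S|\ln88.$$

Hence $\rho(G,k)\ge1/(32h)$, which also holds trivially when $h=1$. Together, the two bounds give $42\rho(G,k)\ge n/k+1/h$.

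The last assertion follows because $\rho(G,k)/\rho(G,n)=\Theta(1+hn/k)$ and $hn\ge2$. ∎

On expanders, including those of bounded degree, a congress has constant price, and it needs linearly many seats to achieve this. Every planar network has $h=O(n^{-1/2})$, and the square grid has $h=\Theta(n^{-1/2})$ (Appendix B). This gives the square-root law.

Unequal weights are essential for a constant price. The congress of Revel et al., which gives equal votes to the top $k$ voters, has price $\Theta(\log n)$ even when $k$ is chosen optimally for each profile (Appendix A.2). So optimal delegation on an expander has an asymptotically better guarantee than that congress, although the latter faces no network constraint.

### 3.2 Balanced Districts in the Plane

Theorem 1 concerns worst-case guarantees. We now fix the competences and look for the size that exactly maximizes accuracy.

Let $G$ be the $m\times m$ grid, with $n=m^2$. The voter at $(i,j)$ has competence $f(i/m,j/m)$. Call a congress of size $k$ *balanced* if no district has more than $2n/k$ residents. Let $K^\star$ be the size of any most accurate balanced congress.

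**Theorem 2.** *Fix a continuous $f:[0,1]^2\to(0,1)$ with $\max f>1/2$. The following hold for all large $m$, with constants depending only on $f$.*

- *If $\int f>1/2$, then $K^\star=\Theta(n)$.*
- *If $\int f<1/2$, then $K^\star=\Theta(\sqrt n)$, and the best exponent of a congress is $\Theta(\sqrt n)$ with or without the balance requirement. Moreover, there are $c,C>0$ such that every balanced congress of size $k\ge C\sqrt n$ is correct with probability at most $e^{-ck}$.*

*Proof.* A congress of size $k$ errs with probability at least $(1-\max f)^k$, so its exponent is $O(k)$. If $\int f>1/2$, direct democracy is balanced and has exponent $\Omega(n)$ by Lemma 1(c). This proves the first item. From now on, assume that $\int f<1/2$.

*Large congresses fail.* There is an $\eta>0$ such that $\sum_v\mu_v\le-3\eta n$ for large $m$. By uniform continuity, there is a constant $J$ such that the grid can be cut into a $J\times J$ array of rectangular blocks, within each of which $\mu$ varies by at most $\eta$. At most $2Jm$ edges join different blocks. Hence at most $2Jm$ districts meet more than one block, and we call these *crossing*.

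The margin is the sum, over all residents $v$, of the vote of $v$'s representative. If $v$'s district is not crossing, that vote has mean at most $\mu_v+\eta$. In a balanced congress of size $k$, the crossing districts have at most $4Jmn/k$ residents. For $k\ge8Jm/\eta$, the expected margin is therefore at most

$$-3\eta n+\eta n+\frac{8Jmn}k\le-\eta n.$$

Since $\|a\|^2\le2n^2/k$, Lemma 1(c) bounds the probability of a correct decision by $e^{-\eta^2k/4}$.

*No congress has exponent above $O(\sqrt n)$.* In any congress, the representatives of the crossing districts are all wrong with probability at least $(1-\max f)^{2Jm}$. Conditional on this event, the expected margin is at most $\sum_v(\mu_v+\eta)<0$. As $f$ is bounded away from $0$ and $1$, Lemma 1(d) shows that the congress then errs with probability bounded away from zero.

*Some balanced congress has exponent $\Omega(\sqrt n)$.* There is a $\delta\in(0,1)$ such that, for large $m$, at least $\delta n$ voters have $\mu_v\ge\delta$. Put $\varepsilon=\delta/54$ and $\ell=\lfloor\varepsilon\sqrt n\rfloor$. Appendix B shows that $h\ge n^{-1/2}$, so $\ell\le\varepsilon hn$. Lemma 3 gives an $(n/2)$-linked set of $\ell$ voters whose labels are at most $2\ell/h\le\delta n$. All of them have $\mu_r\ge\delta$.

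Apply Lemma 4 with equal targets $\tau=n/\ell-2/h$. The resulting districts satisfy $a_r\ge\tau$ and $\sum_r(a_r-\tau)\le2\varepsilon n$. Call a district *large* if $a_r>3n/(2\ell)$. A large district has $a_r-\tau\ge a_r/3$, so the large districts have at most $6\varepsilon n$ residents in total.

Let $s=\lceil n/(3\ell)\rceil$, so that $4s\le3n/(2\ell)$ for large $m$. We split each large district into connected pieces with sizes in $[s,4s]$. To do so, root a spanning tree at a leaf, so that every vertex has at most three children. While more than $4s$ vertices remain, take a deepest vertex whose subtree has at least $s$ vertices, and remove that subtree. It has at most $3s$ vertices, so more than $s$ remain. Give the pieces arbitrary representatives.

There are now at most $\ell+6\varepsilon n/s\le4\ell/3$ districts, each of size at most $3n/(2\ell)$. The congress is therefore balanced. Its expected margin is at least $\delta(1-6\varepsilon)n-6\varepsilon n\ge\delta n/2$, and $\|a\|^2\le3n^2/(2\ell)$. By Lemma 1(c), its exponent is at least $\delta^2\ell/12$.

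A most accurate balanced congress thus has exponent $\Omega(\sqrt n)$. The opening observation gives $K^\star=\Omega(\sqrt n)$, and the failure of large congresses gives $K^\star=O(\sqrt n)$. ∎

In the second case, accuracy is lost in both directions. A small congress has too few independent votes. A large balanced congress must take most of its weight from local representatives, so it reproduces the bias of the population.

## 4 Can a Smaller Congress Suffice When Citizens Also Vote Directly?

Theorem 1 allows citizens to be misinformed, and it counts everyone who votes as a member. If nobody is worse than a coin flip, it is natural to let citizens vote for themselves and to count only those who represent others.

Call a representative a *proxy* if her weight is at least $2$. Fix $H\in(1/2,1)$. Let $I'_k$ be the largest exponent of a congress with at most $k$ proxies and any number of singleton districts, and put

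$$\rho_H(G,k)=\sup_{p\in[1/2,H]^n}\frac{I^\star}{I'_k}.$$

A group of experts can now be heard either through its border or by its sheer size. The relevant parameter is accordingly

$$\varphi=\min_{\emptyset\ne S\subseteq V}\Big(\frac{|\partial S|}{|S|}+\frac{|S|}n\Big).$$

Since $G$ is connected, $n^{-1/2}\le\varphi\le1$.

**Theorem 3.** *For every connected network $G$ and every $1\le k\le n$,*

$$\rho_H(G,k)=\Theta\Big(\frac1\varphi+\sqrt{\frac nk}\Big),$$

*with constants depending only on $H$. Consequently, for every sufficiently large constant $A$, the least $k$ with $\rho_H(G,k)\le A\,\rho_H(G,n)$ is $\Theta(\varphi^2n)$.*

*Proof.* For the upper bound, let $\psi=\min\{\varphi,\sqrt{k/n}\}$. We have $b_i\le\mu_i^2/(8H(1-H))$ and $I'_k\ge\ln2$. By Lemma 1(a), it suffices to show that

$$\sum_i\mu_i^2\le\frac{104}\psi\,I'_k.\tag{4}$$

Let $N=\lceil\psi n/4\rceil$. Direct democracy has no proxies, and its exponent is at least $(\sum_i\mu_i)^2/(2n)$. Hence

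$$\sum_{i>N}\mu_i^2\le\mu_N\sum_i\mu_i\le\frac{(\sum_i\mu_i)^2}N\le\frac8\psi\,I'_k.$$

It remains to bound $Q=\sum_{i\le N}\mu_i^2$, which we may assume is positive. If $\psi^2n<16$, then $N\le5/\psi$. The best dictator has exponent at least $\mu_1^2/2$, so $Q\le10I'_k/\psi$.

Otherwise, let $\ell=\lfloor\psi^2n/16\rfloor\le k$. Every set with $|S|\le\psi n/2$ satisfies $|\partial S|\ge\psi|S|/2$. We can therefore apply Lemma 3 with $\gamma=\psi/2$ and $u=\psi n/2$, and we have $2\ell/\gamma\le N\le\psi n/2$. We obtain a $u$-linked set $R$ of size $\ell$ with

$$\sigma^2:=\sum_{r\in R}\mu_r^2\ge\frac\ell NQ\ge\frac{\psi Q}{16}.$$

Put $t_r=\lfloor\sqrt n\,\mu_r/\sigma\rfloor+1$ for $r\in R$. By Cauchy–Schwarz, $\sum_rt_r\le\sqrt{n\ell}+\ell\le u$. Since $R$ is $u$-linked, repeated use of Lemma 2 with $F=R\setminus\{r\}$ gives a packing with sizes $t_r$. Let all uncovered citizens vote directly.

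This congress has at most $k$ proxies. Its expected margin is at least $\sigma\sqrt n$, and $\|a\|^2\le(\sqrt n+\sqrt\ell)^2+n\le3n$. By Lemma 1(c), $I'_k\ge\sigma^2/6\ge\psi Q/96$. This proves (4).

For the lower bound, let $x=\min\{2H-1,1/2\}$ and take any $S$ with $1\le|S|\le n/2$. Let $P$ be the law of the votes when $\mu_i=x$ on $S$ and $\mu_i=0$ elsewhere. For this profile, $I^\star\ge x^2|S|/2$. Let $\tilde P$ be the law obtained by changing the means outside $S$ to $-y$, where $y=|S|/n$.

Fix a congress with at most $k$ proxies, and let $\mathcal E$ be the event that it errs. It has at most $j=\min\{k,|\partial S|\}$ outgoing districts. Lemma 5 and Cauchy–Schwarz give

$$\Big(\frac{4^{-j}}{22}\Big)^2\le\tilde P(\mathcal E)^2\le P(\mathcal E)\sum_\omega\frac{\tilde P(\omega)^2}{P(\omega)}=P(\mathcal E)(1+y^2)^{n-|S|}\le P(\mathcal E)\,e^{|S|^2/n}.$$

Since $j\ge1$, it follows that $I'_k\le9j+|S|^2/n$. Therefore

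$$\rho_H(G,k)\ge\frac{x^2}{18}\Big(\frac{\min\{k,|\partial S|\}}{|S|}+\frac{|S|}n\Big)^{-1}.$$

If $\varphi\le1/2$, a set attaining $\varphi$ has size at most $n/2$ and gives $\rho_H(G,k)=\Omega(1/\varphi)$. If $k\le n/16$, any set of size $\lceil\sqrt{nk}\rceil$ gives $\rho_H(G,k)=\Omega(\sqrt{n/k})$. In the remaining cases, the corresponding bound follows from $\rho_H(G,k)\ge1$.

Finally, $\rho_H(G,k)/\rho_H(G,n)=\Theta(1+\varphi\sqrt{n/k})$, which gives the last assertion. ∎

Every planar network has $\varphi=O(n^{-1/3})$, and the square grid has $\varphi=\Theta(n^{-1/3})$ (Appendix B). So the grid needs $\Theta(n^{1/3})$ proxies.

To see where the cube root comes from, consider a square region of $s$ experts in an otherwise uninformed country. Under direct democracy, it yields an exponent of order $s^2/n$. Delegation across its border can use about $\sqrt s$ proxies and yields an exponent of order $\sqrt s$. Proxies therefore stop improving the order of the exponent at $s\approx n^{2/3}$, where there are about $n^{1/3}$ of them.

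## 5 Discussion

We have shown that, when representatives must have connected constituencies, the number of seats needed for the best worst-case accuracy is determined up to constants by the expansion of the network. Well-connected societies call for a linear number of seats. Planar ones need at most order $\sqrt n$ seats, or order $n^{1/3}$ proxies in the setting of Section 4.

These smaller sizes come with a loss of accuracy: the same bottleneck that makes additional seats unhelpful also raises the price. Delegation along an expanding social network removes that bottleneck, which supports the suggestion of Revel et al. that fluid democracy can make good use of large assemblies.

Like the selection of the top experts in their model, our districting is a best case. It uses the true competences, it allows long and thin districts, and it lets votes pass through less competent intermediaries. The empirical exponent $0.36$ lies between our two planar exponents, but we do not claim that legislatures reached their sizes by this mechanism.

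Two questions seem especially worth pursuing. First, our proofs do not give a polynomial-time algorithm for finding the districts. The recent algorithm of Hajiaghayi et al. [2026] for the Győri–Lovász theorem may help here. Second, we do not know how much of the guarantee survives when voters delegate using only local information.

## Appendix

## A Missing Proofs

### A.1 Proof of Lemma 1

For $p_i\ge1/2$, we have

$$\mathbb E\big[e^{-\lambda a_iX_i/2}\big]=\frac{\cosh((w_i-\lambda a_i)/2)}{\cosh(w_i/2)}.$$

Markov's inequality gives (b). Taking $a=w$ and $\lambda=1$ gives the lower bound in (a), which is trivial if $w=0$.

For the upper bound in (a), raise every competence below $1/2$ to $1/2$. This leaves $B$ unchanged and cannot increase the error of nonnegative weights. Let $P$ and $P'$ be the laws of $X$ and $-X$, and let $\mathcal E=\{\omega:\sum_ia_i\omega_i\le0\}$. By symmetry, $P(\mathcal E)\ge P'(\mathcal E^c)$. Hence, using Cauchy–Schwarz for the last inequality,

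$$2P(\mathcal E)\ge\sum_\omega\min\{P(\omega),P'(\omega)\}\ge\frac12\Big(\sum_\omega\sqrt{P(\omega)P'(\omega)}\Big)^2=\frac12e^{-2B}.$$

Part (c) is Hoeffding's inequality.

For (d), let $Y=\sum_ia_i(X_i-\mu_i)$ and $\sigma^2=\mathbb E[Y^2]$. The vote $X_i$ has variance $1-\mu_i^2$ and fourth central moment $(1-\mu_i^2)(1+3\mu_i^2)$. Expanding $Y^4$ gives $\mathbb E[Y^4]\le4\sigma^4/(1-x^2)$. By Hölder's inequality, $(\mathbb E|Y|)^2\ge\sigma^6/\mathbb E[Y^4]$. The negative part of $Y$ has mean $\mathbb E|Y|/2$, so Cauchy–Schwarz gives

$$\Pr[Y\le0]\ge\frac{(\mathbb E|Y|)^2}{4\sigma^2}\ge\frac{1-x^2}{16}.$$

For (e), convexity gives $g(cx)\le cg(x)$ when $c\le1$. When $c\ge1$, concavity of $g'$ on $[0,\infty)$ gives $g'(ct)\le cg'(t)$, and integrating gives $g(cx)\le c^2g(x)$. ∎

### A.2 The Price of Equal Votes

Let $I^{=}$ be the largest exponent obtained by giving equal votes to the top $k$ voters, over all $k$. A similar logarithmic loss is known for quantized hypothesis testing [Pensia et al., 2024].

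**Proposition 1.** $\frac12\ln n\le\sup_pI^\star/I^{=}\le2\ln n+4$.

*Proof.* If $w_k>0$, apply Lemma 1(b) to the top $k$ voters with $\lambda=w_k$. By convexity, $g(w_i)-g(w_i-w_k)\ge g(w_k)$ for $i\le k$, so $I^{=}\ge kb_k$. Hence $B\le(1+\ln n)I^{=}$. The upper bound follows from Lemma 1(a) and $I^=\ge\ln2$.

For the lower bound, take $w_i=\Lambda/i$. Then $I^\star\ge B\ge\frac\Lambda2\ln n-n\ln2$. The top $k$ voters err whenever voters $\lfloor k/2\rfloor+1,\dots,k$ all do. The values $w_i$ of these voters sum to at most $\Lambda$, and $-\ln(1-p_i)\le w_i+\ln2$. So $I^{=}\le\Lambda+n\ln2$. Letting $\Lambda\to\infty$ finishes the proof. ∎

## B Network Examples

**Expanders.** The definitions give $\varphi\ge\min\{h,1/2\}$, so both parameters are bounded away from zero.

**Planar networks.** We use the division theorem of Frederickson [1987]. For every $r$ between an absolute constant and $n$, the edges of an $n$-vertex planar graph can be divided into $O(n/r)$ regions, each with at most $r$ vertices, of which $O(\sqrt r)$ are shared with other regions.

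In a connected graph, the regions cover all vertices, so some region has $\Omega(r)$ vertices. For large $r$, its unshared vertices form a set $S$ with $\Omega(r)\le|S|\le r$ and $|\partial S|=O(\sqrt r)$. Taking $r=\lfloor n/2\rfloor$ gives $h=O(n^{-1/2})$. Taking $r=\lfloor n^{2/3}\rfloor$ gives $\varphi=O(n^{-1/3})$.

**The square grid.** Let $1\le|S|\le n/2$. Call a row or column *mixed* if it meets both $S$ and its complement. Each mixed line contains a vertex of $\partial S$, so there are at most $|\partial S|$ mixed rows and at most $|\partial S|$ mixed columns.

If $S$ contains no full row or column, it lies within the mixed rows and mixed columns, so $|S|\le|\partial S|^2$. If $S$ contains a full row, every column is mixed or full, and at most $m/2$ are full. Hence $|\partial S|\ge m/2$. The case of a full column is symmetric.

In all cases, $|\partial S|\ge\sqrt{|S|/2}$. It follows that $h\ge n^{-1/2}$ and

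$$\varphi\ge\min\Big\{\frac12,\ \min_{s>0}\Big(\frac1{\sqrt{2s}}+\frac sn\Big)\Big\}=\Omega(n^{-1/3}).$$

Together with the planar upper bounds, this gives $h=\Theta(n^{-1/2})$ and $\varphi=\Theta(n^{-1/3})$.
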